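# Greedy or Robust: A Sharp Trade-off for Two-Action Contextual Bandits with Gaussian Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy learning does very well on easy contextual bandit problems, whereas methods with distribution-free guarantees tend to over-explore on them. Bietti, Agarwal and Langford (2021) documented this and asked for methods that combine both strengths. We determine how far this is possible for two actions and linear policies in dimension $d$.

Our easy instances have linear mean losses and Gaussian contexts kept at distance $\Delta\ge0$ from the decision boundary. A greedy learner has regret $\tilde O(d)$ on them. Suppose an algorithm guarantees regret $B$ over $T$ rounds on all i.i.d. problems with sub-exponential losses. We prove that on *every* easy instance its regret is

$$\tilde\Omega\big(d\sqrt{T/B}+d\Delta T/B\big),$$

provided that $\sqrt{dT}\le B\le T/\log^4T$, $\Delta\le1/\log^2T$ and $d\ge\log^8T$. When $\Delta=0$, any $d\ge2$ suffices. An audited version of the greedy learner, which is not computationally efficient, matches this bound up to logarithmic factors.

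In this range, the price of robustness *increases* with the margin. For $B=\tilde\Theta(\sqrt{dT})$ it rises from $d^{3/4}T^{1/4}$ to $\sqrt{dT}$, at which point easy data brings no benefit.

## 1. Introduction

How much of the performance of a greedy learner can be kept by an algorithm that must also work when its model is wrong?

Contextual bandit algorithms come with two kinds of guarantees. Agnostic methods compete with the best policy in a class on any i.i.d. data, with regret of order $\sqrt T$ (Beygelzimer et al., 2011; Agarwal et al., 2014). Model-based methods assume that a regression model is correct, and can then be much faster. With diverse contexts, even Greedy can learn (Kannan et al., 2018), and under a margin condition its regret can be logarithmic (Bastani et al., 2021).

The bake-off of Bietti et al. (2021) compared these families on over 500 datasets. The model-based RegCB (Foster et al., 2018) and Greedy came first and second. Methods designed to be agnostic did better on some hard datasets, but were weakest on the easy ones. The authors asked for methods that are robust and still adapt to favorable cases such as diverse contexts.

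We show that a polynomial loss on easy data is forced by the agnostic guarantee itself, and we compute it. We consider two actions, linear policies, and well-specified instances with Gaussian contexts and margin $\Delta$. Within the parameter range given in the abstract, and up to logarithmic factors, we find the following.

- An algorithm with worst-case regret $B$ must knowingly play the wrong action about $dT/B$ times on each easy instance. Each such round costs $\max\{\Delta,\sqrt{B/T}\}$. This holds even if the algorithm is told the easy instance in advance.
- This cost is also sufficient. It is attained by running Greedy and periodically auditing its policy.
- The cost is caused by bandit feedback, and disappears when both losses are revealed.

Gap-dependent regret bounds normally improve with the margin, so the direction of the dependence on $\Delta$ deserves comment. A margin does not reduce the number of checks that robustness requires. It only removes the contexts on which checking is cheap.

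Earlier positive results protect against something weaker or different. Greedy-First (Bastani et al., 2021) and AdaCB (Foster et al., 2021) adapt to easy data, but their worst case is still well specified. The bounds of Foster et al. (2020) and Krishnamurthy et al. (2021) allow misspecification, at the cost of a term linear in $T$. The best-of-both-worlds results of Kuroki et al. (2024) allow adversarial losses, which must remain linear.

Among lower bounds, the closest is that of Gur et al. (2022). They rule out adaptation to smoothness by hiding bumps in a nominal instance, and our low-dimensional Proposition 2 follows that pattern. Foster et al. (2021) show that many rare, disjoint deviations from the best policy can preclude logarithmic regret, for a specially chosen regression class. A related mechanism drives our margin term. Pareto frontiers for other pairs of guarantees appear in Lattimore (2015) and Marinov and Zimmert (2021). To our knowledge, no trade-off between Greedy's rate and agnostic regret was known.

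The main technical difficulty is the factor $d$. We must show that the learner cannot even *detect* misspecification, although it chooses adaptively which contexts to examine. We use the hidden-direction, moment-matching idea from statistical query lower bounds (Diakonikolas et al., 2017, 2020), confined here to a rare Gaussian cap. We combine it with stopped likelihood ratios, in the spirit of Simchowitz et al. (2017). The algorithm borrows test-then-switch from Greedy-First, and sampling in bands from Balcan et al. (2007).

### 1.1 Organization of the paper

- Section 2 defines the setting and the easy instances.
- Section 3 describes Greedy and its audited version.
- Section 4 states the results, and Section 5 discusses them.
- Appendix A proves the lower bounds, and Appendix B proves the upper bound.

## 2. Contextual Bandit Setup

Throughout, $\lambda=\log T$, and $T$ exceeds a universal constant. The letters $c,C$ denote positive universal constants that may change between uses. The notations $\tilde O,\tilde\Omega$ hide powers of $\lambda$. We write $\varphi$ and $\bar\Phi$ for the standard Gaussian density and upper tail.

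### 2.1 Learning Setting

The pairs $(x_t,\ell_t)$ are drawn i.i.d. from a distribution $D$, with $x_t\in\mathbb R^d$. The learner sees $x_t$, picks $a_t\in\{-1,+1\}$, and observes only $\ell_t(a_t)$.

The policy class $\Pi$ consists of the maps $\pi_w(x)=\operatorname{sign}(w^\top x)$ for $w\ne0$, with $\operatorname{sign}(0)=1$. It has VC dimension $d$. With $L(\pi)=\mathbb E\,\ell(\pi(x))$, the regret is

$$R(D)=\mathbb E\sum_{t=1}^T\ell_t(a_t)-T\inf_{\pi\in\Pi}L(\pi).$$

The **agnostic class** $\mathcal D$ contains every $D$ with $\mathbb E\,e^{|\ell(a)|/4}\le10$ for both actions.

### 2.2 Easy Instances

Let $\Delta\in[0,1]$. An instance of the **easy class** $\mathcal G_\Delta$ is given by vectors $\theta_{+1},\theta_{-1}$ of norm at most one, such that $v=\theta_{-1}-\theta_{+1}$ is a unit vector. Contexts are $N(0,I_d)$ conditioned on $|v^\top x|\ge\Delta$. Losses are

$$\ell(a)=\theta_a^\top x+\xi_a,$$

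with independent $N(0,1)$ noise. The conditioning event has probability at least $0.317$, which gives $\mathcal G_\Delta\subset\mathcal D$.

Write $x=sv+z$ with $z\perp v$, and set $y=-\operatorname{sign}(s)z$. Then $y$ is standard Gaussian on $v^\perp$ and independent of $s$. The density of $|s|$ vanishes below $\Delta$, is at most $3$ everywhere, and is at least $c$ on $[\Delta,4]$.

The optimal policy is $\pi_v$, and playing the other action costs $|s|$ in expectation. Define

$$\rho(\pi)=P(\pi(x)\ne\pi_v(x)),\qquad \operatorname{ex}(\pi)=\mathbb E\big[|s|\,\mathbb 1\{\pi(x)\ne\pi_v(x)\}\big].$$

For a unit vector $u\perp v$ and $\alpha>0$, the policy $\pi_{v+\alpha u}$ differs from $\pi_v$ exactly when $u^\top y>|s|/\alpha$, up to a null set. Since $t\bar\Phi(t)\le\varphi(t)$,

$$\operatorname{ex}(\pi_{v+\alpha u})=\mathbb E\big[|s|\bar\Phi(|s|/\alpha)\big]\le3\alpha^2\int_{\Delta/\alpha}^\infty t\bar\Phi(t)\,dt\le3\alpha^2\bar\Phi(\Delta/\alpha).\tag{1}$$

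## 3. Algorithms

Let $\Lambda=40\lambda$, and let $\bar\ell$ be the loss clipped to $[-\Lambda,\Lambda]$. Let $V=C_0d\lambda$ for a large universal constant $C_0$.

### 3.1 Greedy

We use a version of Greedy that refits at doubling times. Let $m_1=\lceil C_0(d+\lambda)\rceil$ and $m_{i+1}=2m_i$.

Epoch $i$ has $2m_i$ rounds, during which the *incumbent* policy $\pi_{w_i}$ is played. The unit vector $w_1$ is arbitrary. On the first $m_i$ rounds of the epoch we fit $\hat\theta_{+1}$ and $\hat\theta_{-1}$ by least squares, each on the rounds where its action was played. The next incumbent $w_{i+1}$ is $\hat\theta_{-1}-\hat\theta_{+1}$, normalized. If this is undefined, we keep $w_i$.

### 3.2 Auditing a Policy

An audit tries to certify that no policy improves on a candidate $\pi_w$ by more than a tolerance $g<1$. It is made of blocks, each with a scale $\beta$ and an accuracy $\gamma$.

**Algorithm 1: Block$(\beta,\gamma)$.** Let $n=\lceil\Lambda^4V/(\beta\gamma)\rceil$ and $S_\beta=\{x:|w^\top x|\le\Lambda\beta\}$.

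1. For $n$ rounds, do the following. If $x_t\in S_\beta$, *probe*: play a uniformly random $a_t$ and set $Y_t=-2a_t\pi_w(x_t)\bar\ell_t(a_t)$. Otherwise play the incumbent and set $Y_t=0$.
2. If the number of probes reaches $6n\Lambda\beta$, stop at once. The audit fails.
3. For $\pi\in\Pi$, let $A_\pi=\{x:\pi(x)\ne\pi_w(x)\}$. With hats denoting averages over the block, compute
$$\operatorname{LCB}(\pi)=\hat{\mathbb E}[Y\mathbb 1_{A_\pi}]-\tfrac{2\beta}{\Lambda}\hat P(A_\pi)-4\Lambda\hat P(A_\pi\setminus S_\beta)-\tfrac{6\gamma}{\Lambda}.$$
4. Declare $\pi$ *cleared* if $\operatorname{LCB}(\pi)\ge-g$.

Let $\beta_j=2^j\sqrt g$ for $0\le j\le J$, where $J$ is the first index with $\beta_J\ge4$. The audit first runs all *coarse* blocks $(\beta_j,\beta_j^2)$. It then runs the *fine* blocks $(\beta_j,g)$ in increasing order of $j$.

The audit passes as soon as every policy has been cleared by some block. It fails if the blocks run out.

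### 3.3 Audited Greedy

**Algorithm 2: Audited Greedy, with input $B$.** Run Greedy with one change. In epoch $i$, let $g_i=\Lambda^4B/m_i$. If $g_i<1$, audit $w_{i+1}$ with tolerance $g_i$ during the second half of the epoch. If an audit fails, switch permanently to the algorithm VE of Beygelzimer et al. (2011), run on the clipped and rescaled losses.

The only property of VE that we use is Theorem 5 of that paper. For two actions, $n$ i.i.d. rounds, rewards in $[0,1]$ and a class of VC dimension $d$, its regret is at most $9\sqrt{2n(d\ln(en/d)+\ln(2/\delta))}$ with probability $1-\delta$.

## 4. Results

**Theorem 1 (Lower bound).** *Let $d\ge\lambda^8$, $0\le\Delta\le\lambda^{-2}$ and $\sqrt{dT}\le B\le T/\lambda^4$. If an algorithm satisfies $R(D)\le B$ for all $D\in\mathcal D$, then for every $D_0\in\mathcal G_\Delta$,*

$$R(D_0)\ \ge\ \frac{c}{\lambda^9}\cdot\frac{dT}{B}\cdot\max\Big\{\Delta,\sqrt{B/T}\Big\}.$$

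The proof uses the guarantee only on instances close to $D_0$. They have the same context distribution, and their mean losses differ from those of $D_0$ by $O(\lambda\max\{\Delta,\sqrt{B/T}\})$ uniformly.

When $\Delta=0$, the next result removes the restriction on the dimension, since $d<\lambda^8$ is itself a logarithmic factor.

**Proposition 2 (Any dimension).** *Let $d\ge2$ and $\sqrt T\le B\le T/\lambda^4$. If $R(D)\le B$ for all $D\in\mathcal D$, then $R(D_0)\ge c\sqrt{T/B}$ for every $D_0\in\mathcal G_0$.*

**Theorem 3 (Upper bound).** *Let $d\ge2$ and $\sqrt{dT}\le B\le T$. Audited Greedy has regret $\tilde O(B)$ on every $D\in\mathcal D$. Without knowing $\Delta\in[0,1]$, it has regret*

$$\tilde O\big(d\sqrt{T/B}+d\Delta T/B\big)$$

*on every instance of $\mathcal G_\Delta$.*

*Greedy alone has regret $O((d+\lambda)\lambda)$ on $\mathcal G_\Delta$. If both losses are revealed in each round, one algorithm attains this bound on $\mathcal G_\Delta$ together with $\tilde O(\sqrt{dT})$ on $\mathcal D$.*

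The table shows the resulting regret on easy instances, up to logarithmic factors, for $\lambda^8\le d\le T^{0.99}$. The last two rows are matching upper and lower bounds.

| Guarantee required on $\mathcal D$ | $\Delta=0$ | $\Delta=\lambda^{-2}$ |
|---|---|---|
| None | at most $d$ | at most $d$ |
| $\sqrt{dT}$, full information | at most $d$ | at most $d$ |
| $d^{1/3}T^{2/3}$, bandit feedback | $d^{5/6}T^{1/6}$ | $d^{2/3}T^{1/3}$ |
| $\sqrt{dT}$, bandit feedback | $d^{3/4}T^{1/4}$ | $\sqrt{dT}$ |

## 5. Discussion and Takeaways

**Consequences for practitioners.** The bake-off narrowed the gap to Greedy by removing uniform exploration from Cover. Our results show that no such refinement can close the gap while keeping a $\sqrt T$ agnostic guarantee. On the instances in the bottom right entry of the table, no method with that guarantee improves on its worst-case rate by more than logarithmic factors.

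Those instances satisfy the Massart condition used by Bietti et al. (2021) to analyze active $\epsilon$-greedy, since $\operatorname{ex}(\pi)\ge\Delta\rho(\pi)$. So low noise, diversity and a correct model, even together, do not give such a method a fast rate.

**Open questions for theoreticians.** The dependence on the number of actions remains to be determined. We also do not know whether the frontier can be reached with polynomially many calls to a cost-sensitive classification oracle.

**Limitations of the analysis.** We treat two actions and a Gaussian family of easy instances, and we have not optimized logarithmic factors. For $\Delta>0$, our lower bound does not cover $d<\lambda^8$ or $\Delta>\lambda^{-2}$. The audit searches over all of $\Pi$. Finally, the linear model is not exactly correct on the bake-off's datasets, so our results limit what can be guaranteed and do not predict those experiments.

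## Appendix A. Lower Bound: Construction and Analysis

Fix $D_0\in\mathcal G_\Delta$ under the assumptions of Theorem 1. Section A.1 builds many alternatives in which a tilted policy beats $\pi_v$. Section A.2 shows that exploiting them requires many suboptimal plays under $D_0$. Section A.3 concludes.

### A.1 Construction and Definitions

**Scales.** Let $\Gamma=4B/T$.

- If $\Delta^2\varphi(1)\le\Gamma$, set $r=1$ and $\sigma=\sqrt{\Gamma/\varphi(1)}$.
- Otherwise set $\sigma=\Delta$, and let $r>1$ solve $\sigma^2\varphi(r)/r^3=\Gamma$.

In both cases,

$$\sigma^2\varphi(r)/r^3=\Gamma,\qquad\max\{\Delta,\sqrt{B/T}\}\le\sigma\le5\lambda^{-2},\qquad r^2\le\lambda.\tag{2}$$

The last bound holds because $e^{-r^2/2}\ge\Gamma\ge T^{-1/2}$.

Put $\alpha=\sigma/r$ and $q=e^{-r^2/2}$. Define the slab

$$S=\{x:\sigma\le|s|\le\sigma(1+r^{-2})\}.$$

Then $c\sigma/r^2\le P(S)\le3\sigma/r^2$, and $|s|/\alpha\in[r,r+1/r]$ on $S$.

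**Directions.** Let $M=\lfloor\exp((d-1)/(4\lambda^4))\rfloor$. There is a set $U$ of $M$ unit vectors in $v^\perp$ with $|u^\top u'|\le\lambda^{-2}$ for all distinct $u,u'\in U$. Indeed, by Hoeffding's inequality, two random normalized sign vectors violate this with probability at most $2e^{-(d-1)/(2\lambda^4)}$, and a union bound applies. Note that

$$\log M\ge d/(5\lambda^4)\ge\lambda^4/5.$$

**Perturbations.** Let $k$ be the least integer with $k\ge\lambda+1$ and $k\equiv2\pmod4$. Define $\chi(t)=\operatorname{sign}\sin(k\arccos t)$ on $[-1,1]$, and $\chi=0$ elsewhere. The following fact is classical.

**Lemma 4.** *We have $\int\chi p=0$ for every polynomial $p$ of degree at most $k-2$, and $\int_0^1\chi=\tan\frac{\pi}{2k}\ge\frac1k$.*

*Proof.* Substitute $t=\cos\vartheta$. The function $p(\cos\vartheta)\sin\vartheta$ is a combination of $\sin j\vartheta$ with $j<k$. The sine series of $\operatorname{sign}\sin k\vartheta$ on $[0,\pi]$ involves only multiples of $k$. This gives the first claim.

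For the second, let $b=\pi/(2k)$. Integrating between consecutive sign changes gives

$$\int_0^1\chi=2\sin b\sum_{j=0}^{k/2-1}(-1)^j\sin((2j+1)b)=\tan b\sum_{j=0}^{k/2-1}(-1)^j\big[\sin(2jb)+\sin((2j+2)b)\big].$$

The last sum telescopes to $\sin(kb)=1$, because $k/2$ is odd. ∎

For $\tau\in[r,r+1/r]$ and $u\in U$, set

$$H_\tau(t)=\frac{\varphi(r+2/r)}{\varphi(t)}\,\chi(r(t-\tau)),\qquad h_u(x)=\mathbb 1\{x\in S\}\,H_{|s|/\alpha}(u^\top y).$$

The support of $H_\tau$ lies in $[r-1/r,\,r+2/r]\subset[0,\infty)$. Therefore

$$|h_u(x)|\le\mathbb 1\{x\in S,\ u^\top y\ge r-1/r\},\qquad\mathbb E|h_u|\le3e\,\sigma q/r^2.\tag{3}$$

By Lemma 4, $H_\tau$ is orthogonal under $N(0,1)$ to all polynomials of degree at most $k-2$.

**Alternatives.** Let $\epsilon=C_1k\sigma$, where the universal constant $C_1\ge1$ is fixed in Lemma 5. By (2), $\epsilon\le1/2$.

The instance $D_u$ equals $D_0$ with one exception. Given $x$, the noise of the action $-\pi_v(x)$ has density

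$$\varphi(\xi)\big(1-\epsilon h_u(x)\operatorname{sign}\xi\big).$$

This lowers the mean loss of that action by $\sqrt{2/\pi}\,\epsilon h_u(x)$. The conditional law of $|\xi|$ is unchanged, so $D_u\in\mathcal D$. From (2) and (3),

$$\epsilon^2q\le C\lambda^{7/2}B/T,\qquad\epsilon T\,\mathbb E|h_u|\le C\lambda^{3/2}B.\tag{4}$$

Finally, let $Q_t=\mathbb 1\{x_t\in S,\ a_t\ne\pi_v(x_t)\}$ and $N=\sum_tQ_t$. We write $\mathbb E_0$ and $\mathbb E_u$ for expectations under $D_0$ and $D_u$. Each round counted by $N$ costs at least $\sigma$ under $D_0$, so

$$R(D_0)\ge\sigma\,\mathbb E_0N.\tag{5}$$

**Lemma 5 (A better policy is hidden).** *For a suitable $C_1$, every algorithm satisfies*

$$R(D_u)\ge4B-\epsilon\,\mathbb E_u\sum_tQ_t|h_u(x_t)|.$$

*Proof.* We first show that $\operatorname{ex}(\pi_{v+\alpha u})\le7\Gamma$. If $\sigma=\Delta$, then (1) gives the bound $3\alpha^2\varphi(r)/r=3\Gamma$. If $r=1$, it gives $\frac32\sigma^2\le7\Gamma$.

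Next, Lemma 4 and $\varphi(r+2/r)\ge e^{-4}\varphi(r)$ give

$$\mathbb E\big[h_u\mathbb 1\{u^\top y>|s|/\alpha\}\big]=P(S)\,\frac{\varphi(r+2/r)}{r}\tan\frac{\pi}{2k}\ge\frac{c\,\Gamma}{k\sigma}.$$

For $C_1$ large, the perturbation therefore lowers the loss of $\pi_{v+\alpha u}$ by at least $8\Gamma$. It leaves the loss of $\pi_v$ unchanged. Hence, under $D_u$, the tilted policy beats $\pi_v$ by at least $\Gamma$ per round, or $4B$ in total.

In round $t$, the learner's conditional mean loss is below that of $\pi_v$ by at most $\epsilon Q_t|h_u(x_t)|$. The claim follows. ∎

### A.2 Information Bounds

The next lemma controls any well-spread average of the perturbations at a fresh context. Its failure probability is polynomially small in $T$. This is why it does not help the learner to choose which contexts to examine.

**Lemma 6 (Spread weights).** *Let $0\le\mu(u)\le M^{-1/4}$ with $\sum_{u\in U}\mu(u)\le1$. Then*

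$$\mathbb E\Big|\sum_u\mu(u)h_u(x)\Big|\le T^{-4},\qquad P\Big(\sum_u\mu(u)|h_u(x)|>e^7q\Big)\le T^{-4}.$$

*Proof.* Condition on $s$, with $x\in S$. Let $\hat H_j$ be the orthonormal Hermite coefficients of $H_{|s|/\alpha}$. They vanish for $j\le k-2$, and their squares sum to at most one. For $u\ne u'$, Mehler's formula gives

$$\big|\mathbb E[h_uh_{u'}\mid s]\big|=\Big|\sum_{j\ge k-1}\hat H_j^2(u^\top u')^j\Big|\le\lambda^{-2\lambda}.$$

Hence $\mathbb E(\sum_u\mu(u)h_u)^2\le M^{-1/4}+\lambda^{-2\lambda}\le T^{-8}$. This proves the first claim.

By (3), $|h_u|\le\exp(ru^\top y-r^2+1)$. So $\sum_u\mu(u)|h_u|\le eqF$, where

$$F=\sum_u\mu(u)e^{ru^\top y-r^2/2}.$$

For $p=\lceil\lambda\rceil$, the Gaussian moment generating function yields

$$\mathbb EF^p=\sum_{u_1,\dots,u_p}\ \prod_{i}\mu(u_i)\ \exp\Big(r^2\sum_{i<j}u_i^\top u_j\Big).$$

Tuples of distinct vectors contribute at most $\exp(r^2p^2/(2\lambda^2))\le e^p$. The other tuples have total weight at most $p^2M^{-1/4}\le p^2e^{-\lambda^4/20}$, and their exponential factor is at most $e^{2\lambda^3}$. They therefore contribute at most one.

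Markov's inequality now gives $P(F>e^6)\le2e^{-5p}\le T^{-4}$. ∎

**Lemma 7 (Exploiting requires exploring).** *For any algorithm, let $n=e^7q\,\mathbb E_0N+1$. Then*

$$\frac1M\sum_{u}\mathbb E_u\sum_tQ_t|h_u(x_t)|\ \le\ n+2T\,\mathbb E|h_u|\cdot\frac{\epsilon^2n+1}{\log M},$$

*where $\mathbb E|h_u|$ does not depend on $u$.*

*Proof.* Let $\mathcal F_t$ be the history after round $t$, including the algorithm's random seed. Set

$$\zeta_t=-\operatorname{sign}(\ell_t(a_t)-\theta_{a_t}^\top x_t).$$

The likelihood ratio of $D_u$ to $D_0$ on $\mathcal F_t$ is $\prod_{i\le t}(1+\epsilon Q_ih_u(x_i)\zeta_i)$. Let $\kappa_u$ be the first time that this product exceeds $\sqrt M$. Let $Z_t(u)$ be the product stopped at $\kappa_u$. Define

$$\bar Z_t=\frac1M\sum_uZ_t(u),\qquad\mu_t(u)=\frac{Z_{t-1}(u)\mathbb 1\{\kappa_u\ge t\}}{M\bar Z_{t-1}}.$$

Under $D_0$, the process $\bar Z_t$ is a positive martingale with mean one. The weights $\mu_t$ are $\mathcal F_{t-1}$-measurable and sum to at most one.

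At each time, one of two cases holds. Either $\bar Z_{t-1}<M^{-1/4}\le T^{-4}$, or $\max_u\mu_t(u)\le M^{-1/4}$. In the second case Lemma 6 applies conditionally on $\mathcal F_{t-1}$, since $x_t$ is independent of the past.

*Step 1: the stopped mixture is close to $D_0$.* We have

$$\bar Z_t-\bar Z_{t-1}=\epsilon Q_t\zeta_t\,\bar Z_{t-1}\sum_u\mu_t(u)h_u(x_t).$$

The two cases above give $\mathbb E_0|\bar Z_t-\bar Z_{t-1}|\le2T^{-4}$. Thus $\mathbb E_0|\bar Z_t-1|\le2T^{-3}$ for all $t\le T$.

*Step 2: rounds up to $\kappa_u$.* Let $W_u=\mathbb E_u\sum_{t\le\kappa_u\wedge T}Q_t|h_u(x_t)|$. The $t$-th summand is determined by $\mathcal F_{t-1}$ and $x_t$. We change measure, and then apply the second part of Lemma 6 and Step 1:

$$\frac1M\sum_uW_u=\sum_t\mathbb E_0\Big[\bar Z_{t-1}Q_t\sum_u\mu_t(u)|h_u(x_t)|\Big]\le\sum_t\big(e^7q\,\mathbb E_0[\bar Z_{t-1}Q_t]+2T^{-4}\big)\le n.$$

*Step 3: rounds after $\kappa_u$.* Under $D_u$, in a round with $Q_t=1$, the conditional mean of $\zeta_t$ is $\epsilon h_u(x_t)$. Using $\log(1+b)\le b$ and $h_u^2\le|h_u|$, we get

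$$\mathbb E_u\log Z_T(u)\le\epsilon^2W_u.$$

The variable $Z=Z_T(u)$ is the likelihood ratio on $\mathcal F_{\kappa_u\wedge T}$. So $\mathbb E_u(\log Z)_-=\mathbb E_0[Z(\log Z)_-]\le1$. It follows that

$$P_u(\kappa_u\le T)\cdot\tfrac12\log M\le\epsilon^2W_u+1.$$

Contexts are independent of the past, so the rounds after $\kappa_u$ contribute at most $T\,\mathbb E|h_u|\,P_u(\kappa_u\le T)$. Averaging over $u$ and adding Step 2 completes the proof. ∎

### A.3 Regret Analysis

*Proof of Theorem 1.* We have $R(D_u)\le B$ for every $u\in U$. Lemmas 5 and 7, together with (4), give

$$3B\le\epsilon n+C\lambda^{3/2}B\,\frac{\epsilon^2n+1}{\log M}.$$

Since $\log M\ge\lambda^4/5$, the term "$+1$" contributes at most $B$. Hence at least one of the following holds.

- $\epsilon^2n\ge c\lambda^{-3/2}\log M\ge cd\lambda^{-11/2}$.
- $\epsilon n\ge B$. In this case $\epsilon^2n\ge\sigma B\ge B^{3/2}/\sqrt T\ge d$, because $B\ge\sqrt{dT}$ and $T\ge d$.

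In either case $\epsilon^2n\ge cd\lambda^{-11/2}$. As $d\ge\lambda^8$, this forces $n\ge2$, and so $n\le2e^7q\,\mathbb E_0N$. By (4),

$$\mathbb E_0N\ge\frac{cd\lambda^{-11/2}}{\epsilon^2q}\ge\frac{c}{\lambda^9}\cdot\frac{dT}{B}.$$

The theorem follows from (5) and (2). ∎

*Proof of Proposition 2.* Take $r=1$ and $\alpha=\sigma=\sqrt{\Gamma/\varphi(1)}$. Fix a single unit vector $u\perp v$, and replace $h_u$ by

$$h=\mathbb 1\{x\in S,\ u^\top y>|s|/\sigma\}.$$

Then $c\sigma\le\mathbb Eh\le3\sigma$. With $\epsilon=C_2\sigma$ for a large constant $C_2\ge1$, the proof of Lemma 5 applies to the resulting instance $D_u$. Moreover $\epsilon T\,\mathbb Eh\le C_3B$ for a constant $C_3\ge1$.

Let $n=\lfloor(C_3\epsilon)^{-2}\rfloor\ge1$, and let $\kappa$ be the time of the $n$-th round with $Q_t=1$. On $\mathcal F_{\kappa\wedge T}$, the Kullback–Leibler divergence of $D_u$ from $D_0$ is at most $n\epsilon^2$. Pinsker's and Markov's inequalities give

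$$P_u(\kappa\le T)\le\mathbb E_0N/n+1/C_3.$$

Splitting the sum in Lemma 5 at time $\kappa$, we obtain

$$3B\le\epsilon n+C_3B\,(\mathbb E_0N/n+1/C_3).$$

Here $\epsilon n\le1/\epsilon\le\sqrt{T/B}\le B$. Hence $\mathbb E_0N\ge n/C_3$, and (5) gives $R(D_0)\ge c/\sigma\ge c\sqrt{T/B}$. ∎

## Appendix B. Audited Greedy: Analysis

For $D\in\mathcal D$ we have $\mathbb E|\ell(a)-\bar\ell(a)|\le40T^{-10}$. Clipping therefore changes each policy's loss by $O(T^{-10})$, and the regret by $O(T^{-9})$. Let $\bar L$ denote the expected clipped loss.

Every audit fits in the half-epoch reserved for it. Indeed, since $B^{3/2}\ge d\sqrt T$ and $m_i\le T$, its length is at most

$$C\Lambda^4Vg_i^{-3/2}\le C\Lambda^{-2}Vm_i/d\le m_i.$$

### B.1 Correctness

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. Consider a class of sets of VC dimension $O(d)$ and $n\le T$ i.i.d. samples. With probability at least $1-T^{-4}$, for all sets $A$ in the class and all $\eta\in(0,1]$,

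$$|\hat P(A)-P(A)|\le\eta\min\{\hat P(A),P(A)\}+V/(\eta n).\tag{6}$$

**Lemma 8 (Confidence bounds).** *Let $D\in\mathcal D$, and write $G(\pi)=\bar L(\pi)-\bar L(\pi_w)$. In a given block, except on an event of probability $T^{-4}$, all computed values satisfy*

$$G(\pi)-\tfrac{6\beta}{\Lambda}P(A_\pi)-10\Lambda P(A_\pi\setminus S_\beta)-\tfrac{16\gamma}{\Lambda}\ \le\ \operatorname{LCB}(\pi)\ \le\ G(\pi).$$

*Proof.* Given the past, the pairs $(x_t,Y_t)$ of an uninterrupted block are i.i.d., with $|Y|\le2\Lambda$. For $x\in S_\beta$, the conditional mean of $Y$ equals that of $\bar\ell(-\pi_w(x))-\bar\ell(\pi_w(x))$. Hence

$$|G(\pi)-\mathbb E[Y\mathbb 1_{A_\pi}]|\le2\Lambda P(A_\pi\setminus S_\beta).$$

The sets $A_\pi$, $A_\pi\setminus S_\beta$ and $\{x\in A_\pi,\ \pm Y>b\}$ for $b\ge0$ form a class of VC dimension $O(d)$. Assume that (6) holds for this class.

Take $\eta=\beta/\Lambda^2$, so that $\Lambda V/(\eta n)\le\gamma/\Lambda$. Integrating (6) over $b\in[0,2\Lambda]$ gives

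$$\big|\hat{\mathbb E}[Y\mathbb 1_{A_\pi}]-\mathbb E[Y\mathbb 1_{A_\pi}]\big|\le\tfrac{2\beta}{\Lambda}\min\{\hat P(A_\pi),P(A_\pi)\}+\tfrac{4\gamma}{\Lambda}.$$

Taking $\eta=1$ in (6) gives $P\le2\hat P+V/n$ and $\hat P\le2P+V/n$ on the class. Substituting these bounds into the definition of $\operatorname{LCB}$ proves both inequalities. ∎

Outside these exceptional events, a candidate that passes an audit is thus $g$-optimal for $\bar L$. We next show that audits pass cheaply on easy instances.

**Lemma 9 (Geometry).** *On any instance of $\mathcal G_\Delta$, the following hold for unit vectors $w$ and all $t>0$.*

1. $\operatorname{ex}(\pi_w)\le C\|w-v\|^2$.
2. $\operatorname{ex}(\pi_w)\ge c\|w-v\|^2$ *whenever* $\|w-v\|\ge\Delta$.
3. $t\rho(\pi_w)\le\operatorname{ex}(\pi_w)+3t^2\mathbb 1\{t>\Delta\}$.

*Proof.* Write $w=v\cos\vartheta+u\sin\vartheta$ with $u\perp v$ a unit vector. Let $b=\|w-v\|=2\sin(\vartheta/2)$, which we may assume is positive.

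If $\vartheta\le\pi/3$, the first claim follows from (1) with $\alpha=\tan\vartheta\le2b$. Otherwise $b\ge1$, and we use $\operatorname{ex}(\pi_w)\le\mathbb E|s|\le C$.

The policies $\pi_w$ and $\pi_v$ disagree when $|s|\cos\vartheta<u^\top y\sin\vartheta$. This holds on the event $\{b\le|s|\le2b,\ u^\top y>2\}$. That event has probability at least $cb$ when $b\ge\Delta$, which gives the second claim.

The third claim follows from $P(|s|<t)\le3t\,\mathbb 1\{t>\Delta\}$. ∎

**Lemma 10 (Audits on easy instances).** *Consider an instance of $\mathcal G_\Delta$ and a candidate with $\|w-v\|\le\sqrt g/\Lambda$, where $T^{-1/2}\le g<1$. Let $\sigma=\max\{\Delta,\sqrt g\}$, and let $j^*$ be the first index with $\beta_{j^*}\ge4\sigma$.*

*With probability $1-O(\lambda T^{-4})$, the audit passes by the end of fine block $j^*$. The expected regret of its probes up to that point is $\tilde O(d\sigma/g)$.*

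*Proof.* The density of $w^\top x$ is at most $3/2$, so $P(S_\beta)\le3\Lambda\beta$. By a Chernoff bound, a block reaches its probe limit with probability at most $e^{-n\Lambda\beta}\le T^{-4}$. Assume that no block does so, and that Lemma 8 holds in every block.

Let $\pi=\pi_{w'}$, where $w'$ is a unit vector with $\|w'-w\|\le\beta$. On $A_\pi$ we have $|w^\top x|\le|(w-w')^\top x|$. A Gaussian tail bound therefore gives $P(A_\pi\setminus S_\beta)\le T^{-10}$. Also $P(A_\pi)\le\rho(\pi)+\rho(\pi_w)$. By Lemma 8,

$$\operatorname{LCB}(\pi)\ge\operatorname{ex}(\pi)-\operatorname{ex}(\pi_w)-\tfrac{6\beta}{\Lambda}\big(\rho(\pi)+\rho(\pi_w)\big)-\tfrac{17\gamma}{\Lambda}.\tag{7}$$

Here $\operatorname{ex}(\pi_w)\le Cg/\Lambda^2$ by Lemma 9. We distinguish two cases.

- Suppose $\|w'-w\|\le\beta_{j^*}$. Use fine block $j^*$, for which $\beta<8\sigma$ and $\gamma=g$. Lemma 9(3) with $t=\sigma$ gives $\beta\rho(\cdot)\le8\operatorname{ex}(\cdot)+24g$. So (7) is at least $-Cg/\Lambda\ge-g$.
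- Suppose $\beta_{j-1}<\|w'-w\|\le\beta_j$ for some $j>j^*$. Use coarse block $j$. Then $\|w'-v\|\ge\beta_j/4\ge\Delta$, so $\operatorname{ex}(\pi)\ge c\beta_j^2$. Lemma 9(3) with $t=\beta_j$ shows that (7) is at least $c\beta_j^2-C\beta_j^2/\Lambda\ge0$.

Every policy is therefore cleared.

For the cost, note that $|s|\le\Lambda\beta+|(w-v)^\top x|$ on $S_\beta$, and that $\|w-v\|\le\beta$. The Gaussian tail bound gives $\mathbb E[|s|\mathbb 1_{S_\beta}]\le7\Lambda^2\beta^2$. The probes of one block thus cost at most $7n\Lambda^2\beta^2=\tilde O(d\beta/\gamma)$.

This sums to $\tilde O(d/\sqrt g)$ over the coarse blocks, and to $\tilde O(d\sigma/g)$ over the fine blocks $j\le j^*$. Finally, $1/\sqrt g\le\sigma/g$. ∎

### B.2 Regret Analysis

*Proof of Theorem 3.*

**Greedy on easy instances.** The context law is symmetric and satisfies $\mathbb E[xx^\top]\succeq I$. For every incumbent $\pi_w$ and both actions, it follows that

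$$\mathbb E[xx^\top\mathbb 1\{\pi_w(x)=a\}]\succeq I/2.$$

The vectors $x\mathbb 1\{\pi_w(x)=a\}$ are sub-Gaussian with a universal constant. With $m_i\ge C_0(d+\lambda)$ samples, their empirical second moment is within $1/4$ of its mean in operator norm, with probability $1-O(T^{-4})$ (Vershynin, 2012, Theorem 5.39 and Remark 5.40).

Given such contexts, $\hat\theta_a-\theta_a$ is a centered Gaussian with covariance at most $4I/m_i$. So, with probability $1-O(T^{-4})$,

$$\|w_{i+1}-v\|^2\le C(d+\lambda)/m_i.\tag{8}$$

By Lemma 9(1), playing the incumbent costs $O(d+\lambda)$ per epoch, and the same is true in the first epoch. There are $O(\lambda)$ epochs, for a total of $O((d+\lambda)\lambda)$.

All exceptional events in this appendix have total probability at most $T^{-2}$. By Cauchy–Schwarz, they add at most $T\sqrt{\mathbb Es^2}\cdot T^{-1}=O(1)$ to the regret on an easy instance.

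**Audited Greedy on easy instances.** Since $B\ge d$, (8) implies $\|w_{i+1}-v\|\le\sqrt{g_i}/\Lambda$. Lemma 10 therefore applies to every audit, and outside the exceptional events the algorithm never switches.

As $g_i\ge B/T$, the probes of each epoch cost $\tilde O(d\sqrt{T/B}+d\Delta T/B)$. Adding the incumbents' regret and summing over epochs gives the claim.

**Audited Greedy on $\mathcal D$.** We work with clipped losses. Before the switch, the loss in each round is at most the incumbent's loss, plus $2\Lambda$ if the round is a probe.

Outside the exceptional events of Lemma 8, the incumbent of epoch $i+1$ is $Cg_i$-optimal. If $g_i<1$, this is because it passed an audit. Otherwise it is because $\mathbb E|\bar\ell(a)|\le C$. The incumbent therefore contributes at most $2m_{i+1}Cg_i=\tilde O(B)$ in that epoch. The first epoch contributes $O(d+\lambda)$.

Each block has at most $\lceil6n\Lambda\beta\rceil=\tilde O(d/g_i)$ probes, and there are $O(\lambda^2)$ blocks in all. Probes thus cost $\tilde O(dT/B)$, which is $\tilde O(B)$ because $B\ge\sqrt{dT}$.

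After a switch, VE with $\delta=1/T$ has expected regret $\tilde O(\sqrt{dT})$. The exceptional events add $O(\Lambda/T)$. The total is $\tilde O(B)$.

**Full information.** Take $B=\sqrt{dT}$. When both losses are revealed, each $Y_t$ can be computed from a simulated random action while the incumbent is actually played. Probes then cost nothing, and the rest of the analysis is unchanged. ∎
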